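\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\def\X{\mathsf X}
\def\Z{\mathbb Z}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\eps{\varepsilon}
\def\hP{\widehat\Phi}
\def\hZ{\widehat Z}
\def\un{\mathbf 1}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Superdiffusive round trips of the constant step-size\\ Wang-Landau algorithm on a chain of well-mixed strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Wang-Landau algorithm with a constant step-size $\gamma>0$ on $d$ strata arranged along a line. Moves connect neighboring strata only, with proposal probabilities and density ratios controlled uniformly in $d$. Between two updates of the weights, the state is resampled within its stratum up to an error which must be small enough but need not vanish as $d$ grows. We prove that the mean round-trip time between the extreme strata is of order $d^{3/2}$, whereas it is at least $2(d-1)^2$ for every fixed bias, including the exact free energy. More precisely, it is equivalent to $\Gamma(1/2)\,d\,s/\log(1+\gamma)$, where $s$ is the standard deviation of the running estimate of the free energy difference between these strata. The fluctuations of this estimate are asymptotically Gaussian and of order $\sqrt d$.
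\end{abstract}

\section{Introduction}

The Wang-Landau algorithm \cite{WL} samples a multimodal distribution by cutting the state space into $d$ strata and penalizing a stratum each time it is visited. The penalties provide an estimate of the free energy, and also a bias which carries the chain over free energy barriers. Its efficiency is commonly measured by the \emph{round-trip time}, or tunneling time: the mean number of iterations needed to go from the first stratum to the last one and back \cite{Dayal,THT}.

\subsection{Vanishing and non-vanishing adaptation}

Most mathematical work concerns step-sizes which decrease to zero. Fort, Jourdain, Kuhn, Leli\`evre and Stoltz \cite{FJKLS} prove that the weights are then stable, converge, and satisfy a central limit theorem; see also \cite{AL,JR,LLC}. They ask for a mathematical account of the efficiency of the method, and in \cite{FJKLS2} they compute its exit times in a model with three states.

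When the step-size vanishes, the algorithm approaches the Markov chain biased by the exact free energy. This chain is the usual benchmark. Numerically, round-trip times converge to those of the benchmark as the step-size is lowered \cite{Alder,Dayal}. The benchmark, however, only diffuses along the reaction coordinate. Other fixed weights can improve on it \cite{THT}, but with local moves they cannot bring the round-trip time below the order $d^2$. It is thus natural to ask whether \emph{the adaptation itself can be more efficient than any bias that it could learn}.

The theory of self-repelling walks suggests a positive answer. With a constant step-size, the Wang-Landau algorithm is a relative of the true self-avoiding walk of Amit, Parisi and Peliti \cite{APP}, which was predicted to need a time $d^{3/2}$ to travel a distance $d$. T\'oth \cite{Toth} established this exponent when the repulsion acts on bonds. The scaling limit was constructed by T\'oth and Werner \cite{TW}, and convergence to it was proved by Kosygina and Peterson \cite{KP}.

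The result closest to ours is due to T\'oth and Vet\H o \cite{TV}, who obtain the same exponent for a homogeneous walk on $\Z$ in continuous time, with repulsion on sites. Jourdain, Leli\`evre and Zitt \cite{JLZ} identified that walk as a model of metadynamics in the \emph{adiabatic} case, where the reaction coordinate has an autonomous dynamics. They proved its ergodicity on a fixed number of sites, and showed that averaged penalties can be biased without adiabaticity. Eberle and L\"orler \cite{EL} bound the relaxation time of a continuous-time walk of this type on a circle.

These analyses rest on an exact structure: either the profile of local times is a Markov chain in space, or the invariant measure is explicit. Neither is available for the Wang-Landau algorithm. An iteration proposes a move in one direction at most, which couples adjacent bonds. Moreover, the position within the strata carries information from one bond to the next.

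\subsection{Objectives and main results}

We consider strata arranged along a line and a constant step-size $\gamma>0$. The state space is a general Polish space, and the strata may all be different. We require uniform bounds on the moves between neighboring strata. We also require that each iteration resample the state within its stratum up to an error $\eps\le\eps_0$. The threshold $\eps_0>0$ depends on $\gamma$ and on these bounds, \emph{but not on $d$}.

Let $T$ be the mean round-trip time. Let $s$ be the long-run standard deviation of the estimated free energy difference between the extreme strata. Under these assumptions we prove that, as $d\to\infty$,
\begin{equation}\label{eq:law}
s\asymp\sqrt d\qquad\text{and}\qquad T\sim\Gamma(1/2)\,\frac{d\,s}{\log(1+\gamma)} .
\end{equation}
Hence $T\asymp d^{3/2}$, and the adaptive dynamics tunnels faster than every fixed bias by a factor at least of order $\sqrt d$. The constant $\Gamma(1/2)=1.772\ldots$ does not depend on the system. Formula \eqref{eq:law} therefore relates two quantities which can both be read from a simulation, with no free parameter. We also prove a central limit theorem for the weights, in which $\gamma$ is fixed and $d\to\infty$.

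As in \cite{TW}, we describe the trajectory by a family of coalescing lines in the plane of strata and local times. The main step is to show that these lines are local functions of independent random variables. Monotonicity and translation invariance then replace the missing exact formulas.

The paper is organized as follows. Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:results} gives the assumptions and the results, which are proved in Section~\ref{sec:proofs}.

\section{Description of the Wang-Landau algorithm}\label{sec:algo}

\subsection{Notation and preliminaries}

Let $\pi$ be a positive probability density on a Polish space $\X$, with respect to a measure $\lambda$. Let $\X_1,\dots,\X_d$ be a partition of $\X$ into $d\ge2$ strata, and let $I(x)$ be the index of the stratum containing $x$. We assume that $\theta_\star(i)=\int_{\X_i}\pi\,d\lambda$ is positive, and we write $\pi_i$ for the law $\pi\,d\lambda$ conditioned on $\X_i$. To a positive probability vector $\theta$ we associate the density
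\[
\pi_\theta(x)\propto\frac{\pi(x)}{\theta(I(x))} .
\]
The density $\pi_\star=\pi_{\theta_\star}$ gives the same mass to all the strata.

Let $Q$ be a proposal kernel such that $\lambda(dx)Q(x,dy)$ is symmetric, and let $Q_\theta$ be the associated Metropolis kernel with target $\pi_\theta$. Let $K$ be a Markov kernel which leaves each stratum invariant and is reversible for each $\pi_i$. Typically, $K$ consists of a number of Metropolis steps within the current stratum. We set
\[
P_\theta=K\,Q_\theta\,K .
\]
This kernel is reversible for $\pi_\theta$.

\subsection{The Wang-Landau algorithm with constant step-size}

Fix $\gamma>0$, a state $X_0$ and a positive probability vector $\theta_0$. Given $(X_n,\theta_n)$,
\begin{enumerate}
\item[(1)] draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$;
\item[(2)] set $\displaystyle\theta_{n+1}(i)=\theta_n(i)\,\frac{1+\gamma\un_{\X_i}(X_{n+1})}{1+\gamma\theta_n(I(X_{n+1}))}$ for $1\le i\le d$.
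\end{enumerate}
This is the standard Wang-Landau update, and not its linearization studied in \cite{FJKLS}. The original choice of \cite{WL} for the first stage is $\gamma=e-1$.

A \emph{round trip} is a piece of trajectory between two consecutive visits to $\X_1$ during which $\X_d$ is visited. We denote by $\mathcal N_n$ the number of round trips completed by time $n$. The running estimate of $\log(\theta_\star(d)/\theta_\star(1))$ is
\[
F_n=\log\frac{\theta_n(d)}{\theta_n(1)} .
\]

\section{Efficiency of the Wang-Landau algorithm}\label{sec:results}

\subsection{Assumptions on the dynamics}

The assumptions involve three parameters $\Lambda\ge1$, $\kappa>0$ and $\eps\in[0,1)$.
\begin{itemize}
\item[\textbf{A1}] For every $x$ and $Q(x,\cdot)$-almost every $y$, we have $|I(y)-I(x)|\le1$, and $\Lambda^{-1}\le\pi_\star(y)/\pi_\star(x)\le\Lambda$ if $I(y)\ne I(x)$.
\item[\textbf{A2}] If $|i-j|=1$, then $\kappa\le\int\pi_i(dx)\,Q(x,\X_j)\le1-\kappa$.
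\item[\textbf{A3}] For every $i$ and every $x\in\X_i$, $K(x,\cdot)\ge(1-\eps)\pi_i$.
\end{itemize}
Assumption A1 involves $\pi_\star$ rather than $\pi$, so the free energy profile is arbitrary. Assumption A3 is the most restrictive, since we shall need $\eps$ to be small. Here are three examples in which the parameters can be chosen independently of $d$.

First, let $\X=\{1,\dots,d\}$ with $\X_i=\{i\}$, any $\pi$, and symmetric nearest-neighbor proposals of probability $1/2$ or $1/3$. Then $K$ is the identity and $\eps=0$.

Second, take the Curie-Weiss model with single spin flips, stratified by the magnetization, which is restricted to a compact subinterval of $(-1,1)$. A uniform permutation of the spins gives a kernel $K$ with $\eps=0$. It has no effect on the law of the magnetization process.

Third, let $\X=[0,d)\times\mathbb T^k$ and $\X_i=[i-1,i)\times\mathbb T^k$, with $\log\pi$ Lipschitz uniformly in $d$. Let $Q$ propose a uniform step in a ball of fixed radius less than $1$, staying put if the step leaves $\X$. Let $K$ consist of $m$ Metropolis steps with uniform proposals in the current stratum. Then $\eps\le(1-\rho)^m$, with $\rho>0$ independent of $d$. This example is in general not adiabatic, and our results apply with a number $m$ which does not depend on $d$.

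\subsection{Round trips under a fixed bias}

The following standard bound, proved in Section~\ref{sec:fixed}, gives the benchmark.

\begin{prop}\label{prop:fixed}
Assume A1--A3. For every $\theta$, the Markov chain with kernel $P_\theta$ satisfies $\lim_n n/\mathcal N_n\ge2(d-1)^2$ almost surely.
\end{prop}

\subsection{Longtime averages}

From now on, $\eps_0>0$, $d_0$ and $C$ denote suitable constants which \emph{depend only on $\gamma$, $\kappa$ and $\Lambda$}.

\begin{theo}\label{th:ergo}
Assume A1--A3 with $\eps\le\eps_0$. For every $(X_0,\theta_0)$ there exist a constant $T\in(0,\infty)$ and a probability measure $\mu$ on $\mathbb R$ with finite variance such that, almost surely,
\[
\frac n{\mathcal N_n}\longrightarrow T,\qquad \frac1n\sum_{k=1}^nf(F_k)\longrightarrow\mu(f)
\]
for every measurable $f$ with at most quadratic growth.
\end{theo}

The weights stay on a lattice determined by $\theta_0$, so $T$ and $\mu$ may depend on $\theta_0$. All the estimates below are uniform in $\theta_0$. The proof is given in Section~\ref{sec:ergo}.

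\subsection{Fluctuations of the weights}

Let $s^2$ be the variance of $\mu$. The next result is proved in Section~\ref{sec:clt}.

\begin{theo}\label{th:clt}
Assume A1--A3 with $\eps\le\eps_0$ and $d\ge d_0$. Then $C^{-1}\sqrt d\le s\le C\sqrt d$. The Kolmogorov distance between $\mu$ and the Gaussian law with the same mean and variance is at most $Cd^{-0.07}$.
\end{theo}

We do not claim that the mean of $\mu$ is the true free energy difference.

\subsection{The round-trip time}

Our main result is proved in Section~\ref{sec:main}.

\begin{theo}\label{th:main}
Assume A1--A3 with $\eps\le\eps_0$ and $d\ge d_0$. Then
\[
\left|\frac{T\,\log(1+\gamma)}{\Gamma(1/2)\,d\,s}-1\right|\le C\,d^{-0.01} .
\]
In particular, $C^{-1}d^{3/2}\le T\le C\,d^{3/2}$.
\end{theo}

The idea is the following. Each visit to $\X_1$ records a profile of local times along the strata. Two successive profiles differ at the last stratum exactly when a round trip took place between them. On large scales these profiles behave like coalescing Brownian motions with final variance $\sigma^2=s^2/\log^2(1+\gamma)$. The surviving ones have density $1/(\Gamma(1/2)\sigma)$, as in \cite{Arratia}, and one visit to $\X_1$ takes $d$ iterations on average.

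The theorem concerns the speed of exploration. It shows that this speed comes with fluctuations of the running free energy estimate which grow with $d$. The exponents in the error terms are not optimized, and we do not track the constants as $\gamma\to0$. We do not know whether the smallness of $\eps$ can be removed.

\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ may change from line to line and depend only on $\gamma,\kappa,\Lambda$. We write $g=\log(1+\gamma)$.

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{sec:fixed}

By A1--A3, from any state and with probability bounded below, the chain descends to $\X_1$ within $d$ steps and is resampled from $\pi_1$. It is thus positive Harris recurrent, and $\mathcal N_n/n$ converges to
\[
\int_{\X_1}\pi_\theta(x)\,\PP_x(\text{the chain reaches $\X_d$ before returning to $\X_1$})\,\lambda(dx).
\]
This is the capacity between $\X_1$ and $\X_d$. Since $P_\theta$ is reversible, the Dirichlet principle bounds it by $\frac12\iint(f(y)-f(x))^2\pi_\theta(x)\lambda(dx)P_\theta(x,dy)$ for every bounded $f$ equal to $0$ on $\X_1$ and to $1$ on $\X_d$. Take $f=(I-1)/(d-1)$ and use A1. \qed

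\subsection{Proof of Theorem~\ref{th:ergo}}\label{sec:ergo}

\subsubsection{A construction of the algorithm}

Write $\theta_0(i)/\theta_\star(i)=e^{g(H_0(i)+\varphi_i)}$ with $H_0(i)\in\Z$ and $\varphi_i\in[0,1)$. The \emph{height} of column $i$ at time $n$ is
\[
H_n(i)=H_0(i)+\#\{1\le k\le n:X_k\in\X_i\}.
\]
Thus $\theta_n(i)\propto\theta_\star(i)e^{g(H_n(i)+\varphi_i)}$. The iteration which starts at time $n$ is said to \emph{use the site} $(i,h)$ if $X_n\in\X_i$ and $H_n(i)=h$. The sites of a column are used one after the other, in increasing order. \emph{Bond $i$} is the pair of columns $i$ and $i+1$.

Set $\rho_k=\Lambda e^{g-gk}$, and fix an integer $L\ge1$ such that $\sum_{k\ge L}\rho_k\le1/4$. By A1, the Metropolis ratio $r$ of a proposal from a column of height $a$ to a neighboring column of height $b$ satisfies
\begin{equation}\label{eq:ratio}
1/\rho_{a-b}\le r\le\rho_{b-a}.
\end{equation}

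In the spirit of the stacks of \cite{DF}, we attach the randomness to the sites. The variables $\omega(i,h)$, for $1\le i\le d$ and $h\in\Z$, are independent, and their law does not depend on $h$. Each consists of the following independent components:
\begin{itemize}
\item a flag, which declares the site \emph{clean} with probability $1-\eps$ and \emph{dirty} otherwise;
\item a sample from $\pi_i$, and uniform variables which drive the kernels used below;
\item uniform variables $U$ and $V_k^\pm$, $k\ge L$, for the acceptance tests.
\end{itemize}

Suppose that the site $(i,a)$ is used, with current state $x$. The first $K$-step returns a state $Y(i,a)$. At a clean site this is the stored sample from $\pi_i$. At a dirty site it is drawn from $(K(x,\cdot)-(1-\eps)\pi_i)/\eps$. A proposal is then drawn from $Q(Y(i,a),\cdot)$, and we say that the site \emph{points} left or right if this proposal lies in $\X_{i-1}$ or $\X_{i+1}$.

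The proposal is accepted when $U(i,a)\le r$, with one exception. If it goes to a column $j=i\pm1$ of current height $b\ge a+L$, the test is $V^{\pm}_{b-a}(j,b)\le r$ instead. The second $K$-step completes the iteration. No variable is read twice, and the choice of the variable depends only on what has already been read. The resulting process is therefore the Wang-Landau algorithm.

Define the \emph{reach} $R(j,b)$ as the largest $k\ge L$ such that $\min(V_k^+,V_k^-)(j,b)\le\rho_k$, and as $0$ if there is none. Then $\PP(R=0)\ge1/2$ and $\PP(R\ge k)\le Ce^{-gk}$. By \eqref{eq:ratio}, a proposal from height $a$ to a neighboring column $j$ of height $b$ obeys two rules:
\begin{itemize}
\item[(R1)] it is accepted if $b\le a-L$;
\item[(R2)] it is rejected if $b-a\ge L$ and $b-a>R(j,b)$.
\end{itemize}
By A2, each column almost surely has arbitrarily high clean sites pointing to each of its neighbors. By (R1), the neighbors of a column whose height tends to infinity cannot have bounded heights. Hence all heights tend to infinity.

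\subsubsection{Locality}

We call $t$ a \emph{renewal level} of bond $i$ if all the sites of columns $i$ and $i+1$ with heights in $(t-2L,t]$ are clean, and
\begin{itemize}
\item $(i+1,t)$ points left, and no site $(i+1,h)$ with $t-2L<h<t$ does;
\item $(i,t-L)$ points right, and no site $(i,h)$ with $t-L<h\le t$ does;
\item $R(i+1,t)=R(i,t-L)=0$.
\end{itemize}
For $\eps\le1/2$, this event has probability at least $\delta=2^{-4L-2}\kappa^{3L+1}$.

\begin{lemma}\label{lem:renew}
Let $t$ be a renewal level of bond $i$, and assume $H_0(i),H_0(i+1)\le t-2L$. Then column $i+1$ has height $t$ when the site $(i,t+1)$ is used.
\end{lemma}

\begin{proof}
Let $a$ be the height of column $i$ when $(i+1,t)$ is used. Suppose that $a>t-L$. Then $(i,t-L)$ was used earlier. At that moment the height of column $i+1$ was less than $t$, and was either its initial height or the height of a site pointing left. It was thus at most $t-2L$, and the chain moved right by (R1). By (R2), it could not come back before using $(i+1,t)$. This gives $a=t-L$, a contradiction.

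Hence $a\le t-L$, and the chain moves left at $(i+1,t)$ by (R1). It cannot move right again from a height at most $t-L$, by (R2). No site of column $i$ in $(t-L,t]$ points right.
\end{proof}

The next lemma is the basis of the whole analysis. Its proof uses a subcritical percolation argument, of the kind employed for finitary codings in \cite{HS}.

\begin{lemma}\label{lem:local}
There is $\eps_1>0$, depending only on $\gamma,\kappa,\Lambda$, such that the following holds for $\eps\le\eps_1$. There exist nondecreasing random maps $\Phi_i:\Z\to\Z$ for $i<d$, and $\Psi_i:\Z\to\Z$ for $i>1$. They are functions of $\omega$ which commute with vertical translations, and they have the following properties.
\begin{itemize}
\item[a)] Almost surely, for all large $h$, $\Phi_i(h)$ and $\Psi_i(h)$ are the heights of columns $i+1$ and $i-1$ when $(i,h)$ is used. The same holds at any finite set of sites when the initial heights are low enough.
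\item[b)] For every $\ell\ge1$ there is a map $\Phi_i^\ell$, commuting with vertical translations, such that $\Phi_i^\ell(h)$ depends only on the sites within sup-norm distance $\ell$ of $(i,h)$, and
\[
|\Phi_i^\ell(h)-h|\le\ell,\qquad\PP\big(\Phi_i^\ell(h)\ne\Phi_i(h)\big)\le Ce^{-c\ell}.
\]
The same holds for $\Psi_i$.
\item[c)] If $\eps=0$, then $\Phi_i$ depends only on columns $i$ and $i+1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: cells.} Two consecutive renewal levels $t<t'$ of bond $i$ delimit a \emph{cell} $\{i,i+1\}\times(t,t']$. By Lemma~\ref{lem:renew}, the cells of a bond which lie high enough are used one after the other. Each begins at $(i,t+1)$, with column $i+1$ at height $t$.

An excursion outside the two columns comes back to the column that it left. The order of use within the cell is therefore governed by the proposals across bond $i$ alone. Call this order, together with the decisions on these proposals, the \emph{history} of the cell. Up to any moment, the history is determined by $\omega$ on the cell and by the values of $Y$ at the sites of the cell used so far.

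\emph{Step 2: dependence on finitely many cells.} The \emph{parents} of a dirty site $(j,h)$ are the cells, at most four, which contain $(j,h)$ or $(j,h-1)$. Given a cell, let $\mathcal D$ be the smallest family of cells which contains it and contains the parents of every dirty site of its members. Let $\overline{\mathcal D}$ be the union of these cells, each extended downwards by $2L$ levels.

Suppose that $\overline{\mathcal D}$ is finite. Consider two runs whose variables $\omega$ agree on $\overline{\mathcal D}$, and whose initial heights lie below $\overline{\mathcal D}$. We claim that $Y$ is the same in both runs at all the sites of the cells of $\mathcal D$.

Otherwise, let $(j,h)$ be the first such site, in the order of the first run, at which $Y$ differs. It is dirty. If the chain does not change column at $(j,h-1)$, then the state entering $(j,h)$ is the output of $(j,h-1)$. If it does, this state is the output of the site from which the chain next comes back to column $j$, and that site belongs to a parent of $(j,h)$. By Step~1, the parts of the histories of the parents which precede $(j,h)$ in the first run are reproduced in the second. The entering state is thus the same in both runs, and so is $Y(j,h)$. This contradiction proves the claim. By Step~1 again, the histories of the cells of $\mathcal D$ depend only on $\omega$ restricted to $\overline{\mathcal D}$.

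\emph{Step 3: size of $\mathcal D$.} Let $B$ be a multiple of $2L$. The \emph{block} $(i,k)$ is $\{i,i+1\}\times(kB,(k+1)B]$. It is \emph{good} if all its sites are clean and it contains the whole pattern of a renewal level of bond $i$. Otherwise it is \emph{bad}, which has probability at most
\[
p_0=2B\eps+(1-\delta)^{B/2L}.
\]
Blocks which are pairwise at sup-norm distance at least $2$ are independent.

Start from a cell containing $(i,h)$, and suppose that $\overline{\mathcal D}$ leaves the box of radius $\ell$ around $(i,h)$. Follow this cell vertically to a dirty site, then a parent of that site vertically to another dirty site, and so on, until coming within $2L+1$ of the boundary of the box. A block containing a dirty site is bad. So is a block lying strictly inside a cell of its own bond. For large $\ell$ we thus obtain a self-avoiding path of at least $c\ell$ bad blocks, with steps of length at most $2$, starting at bounded distance from $(i,h)$.

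There are at most $C\,25^m$ such paths of $m$ blocks, and each contains at least $m/9$ independent blocks. Choose $B$, and then $\eps_1\le1/2$, so that $25\,p_0^{1/9}\le1/2$. Then $\overline{\mathcal D}$ leaves the box with probability at most $Ce^{-c\ell}$.

\emph{Conclusion.} Read $\Phi_i(h)$ and $\Psi_i(h)$ from the histories of the cells of bonds $i$ and $i-1$ containing $(i,h)$, in any run started low enough. These maps are nondecreasing because heights are. Item a) follows from Step~2 and the Borel-Cantelli lemma. For b), set $\Phi_i^\ell(h)=\Phi_i(h)$ if $\overline{\mathcal D}$ lies in the box, and $\Phi_i^\ell(h)=h$ otherwise. This condition can be checked within the box. For c), note that $\mathcal D$ is a single cell when no site is dirty.
\end{proof}

\subsubsection{Ergodic averages}

For $i\le j$ let $\Phi_{i,j}=\Phi_{j-1}\circ\dots\circ\Phi_i$ and $\Psi_{j,i}=\Psi_{i+1}\circ\dots\circ\Psi_j$, an empty composition being the identity. For an interval $J=[i,j]$, we write $|J|=j-i$ and
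\[
\Phi_J=\Phi_{i,j},\qquad Z_J=\Phi_J(0),\qquad\sigma_J^2=\mathrm{Var}(Z_J),\qquad p_J=\PP\big(\Phi_J(1)\ne\Phi_J(0)\big).
\]
We call $k\mapsto\Phi_{i,k}(h)$ a \emph{line}. If $|J|\le N$ and $|Z_J|>Nk$, then $|\Phi_m(h)-h|>k$ for some $m\in J$ and some $|h|\le Nk$. Lemma~\ref{lem:local} thus gives
\begin{equation}\label{eq:crude}
\PP(|Z_J|>Nk)\le CN^2k\,e^{-ck},\qquad k\ge1,
\end{equation}
and the same holds for $\Psi$. By translation invariance, for integers $r\ge0$,
\begin{equation}\label{eq:mass}
\PE[\Phi_J(h+r)-\Phi_J(h)]=r,\qquad\PP\big(\Phi_J(h+r)\ne\Phi_J(h)\big)\le r\,p_J .
\end{equation}
In particular $p_J>0$.

When $(i,h)$ is used, with $h$ large, the chain last left column $i+1$ from the site $(i+1,\Phi_i(h))$. It has not visited the columns further right since then. By induction, column $j\ge i$ has height $\Phi_{i,j}(h)$. Likewise, column $j\le i$ has height $\Psi_{i,j}(h)$. By \eqref{eq:crude} these heights are $h+o(h)$ almost surely, so $H_n(j)\sim n/d$ for all $j$.

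A round trip occurs between the uses of $(1,h)$ and $(1,h+1)$ if and only if $\Phi_{1,d}(h+1)\ne\Phi_{1,d}(h)$. Moreover $F_n$ differs from $g(H_n(d)-H_n(1))$ by a constant. The vertical translation of $\omega$ is ergodic, and Birkhoff's theorem gives Theorem~\ref{th:ergo} with
\begin{equation}\label{eq:T}
T=d/p_{[1,d]} .
\end{equation}
Up to a translation, $\mu$ is the uniform mixture over $1\le i\le d$ of the laws of $gD_i$, where
\begin{equation}\label{eq:D}
D_i=\Phi_{i,d}(0)-\Psi_{i,1}(0).
\end{equation}
Since $F_n$ takes countably many values, the convergence holds simultaneously for all the test functions. \qed

\subsection{Estimates on the lines}

In this section $\eps\le\eps_1$, $N$ is large, and $\ell=\lceil(\log N)^2\rceil$. All intervals are contained in a fixed interval of length at most $N$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$, uniformly over the systems considered.

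A hat denotes an object built from the truncated maps $\hP_i=\Phi_i^\ell$. Outside an event of negligible probability, $\hP_i(h)=\Phi_i(h)$ for all $i$ in the fixed interval and all $|h|\le4N^2$. By \eqref{eq:crude}, $\hZ_J-Z_J$ is negligible in $L^4$. A truncated line moves by at most $\ell$ per column. The truncated maps with indices less than $k$ are independent of those with indices at least $k+3\ell$.

\begin{lemma}\label{lem:restart}
Let $A$ be an integer random variable and $G$ an event, with $(A,G)$ independent of the truncated maps of $J$. Let $A'$ be any integer random variable such that $|A'-A|\le r$ on $G$, where $|A|\le N^2$ and $r\le N^2$ is an integer. Outside an event of negligible probability, $\hP_J(A-r)\le\hP_J(A')\le\hP_J(A+r)$ on $G$. Up to negligible terms,
\[
\PE\big[|\hP_J(A')-\hP_J(A)|;G\big]\le2r\,\PP(G),\qquad\PP\big(\hP_J(A')\ne\hP_J(A),\,G\big)\le2r\,p_J\,\PP(G).
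\]
\end{lemma}

\begin{proof}
The first statement is the monotonicity of $\Phi_J$. For the others, condition on $(A,G)$ and apply \eqref{eq:mass} to the two bounds.
\end{proof}

\begin{lemma}\label{lem:split}
Let $J=[i,j]$.
\begin{itemize}
\item[a)] $\|Z_J-\PE Z_J\|_4\le C\ell^2\sqrt{|J|+\ell}$.
\item[b)] For $k\in J$, let $k^+=\min(k+3\ell,j)$, $A=\hZ_{[i,k]}$ and $\xi=\hP_{k^+,j}(A)-A$. Then $\xi$ is independent of $A$, has the law of $\hZ_{[k^+,j]}$, and $\|Z_J-A-\xi\|_2\le C\ell^2N^{1/3}$.
\item[c)] For $k\in J$, $\big|\sigma_J-(\sigma_{[i,k]}^2+\sigma_{[k,j]}^2)^{1/2}\big|\le C\ell^2N^{1/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $\mathcal G_k$ be generated by the columns up to $k$. Let $A$ be the position of the truncated line at column $k-\ell$. It is $\mathcal G_{k-1}$-measurable. The position at column $k+\ell+1$ is within $3\ell^2$ of $A$, and the truncated maps from this column onwards are independent of $\mathcal G_k$. Here an index outside $J$ is replaced by the nearest endpoint.

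By the bounds of Lemma~\ref{lem:restart}, both $\PE[\hZ_J|\mathcal G_k]$ and $\PE[\hZ_J|\mathcal G_{k-1}]$ lie within $3\ell^2$ of $A+\PE\hZ_{[k+\ell+1,j]}$, up to errors negligible in $L^4$. The increments $\Delta_k$ of this martingale thus satisfy $\|\Delta_k\|_4\le C\ell^2$, and at most $|J|+2\ell+1$ of them are nonzero. We conclude by Burkholder's inequality $\|\sum\Delta_k\|_4\le C(\sum\|\Delta_k\|_4^2)^{1/2}$, see \cite[Theorem~2.10]{HH}.

b) The independence and the law of $\xi$ follow from translation invariance. Let $e=Z_J-A-\xi$. Lemma~\ref{lem:restart} gives $\|e\|_1\le C\ell^2$, and then a) gives $\|e\|_4\le C\ell^2\sqrt N$. Use $\|e\|_2\le\|e\|_1^{1/3}\|e\|_4^{2/3}$.

c) Apply b) to $J$ at the point $k$, and then to $[k,j]$ at its left endpoint.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $|J|\ge N/2$ and $\sigma_J\ge N^{0.49}$, the Kolmogorov distance between the law of $(Z_J-\PE Z_J)/\sigma_J$ and the standard Gaussian law is at most $N^{-0.07}$.
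\end{lemma}

\begin{proof}
Cut $J=[i,j]$ at points $i=k_0<\dots<k_m=j$ with spacings between $N^{3/4}/2$ and $N^{3/4}$. Set $A_0=0$ and $A_{u+1}=\hP_{k_u+3\ell,k_{u+1}}(A_u)$. The increments of $(A_u)$ are independent.

The variables $W_u=\hP_{k_u,j}(A_u)$ go from $W_0=\hZ_J$ to $W_m=A_m$. Lemma~\ref{lem:restart} gives $\|W_{u+1}-W_u\|_1\le C\ell^2$, whence $\|Z_J-A_m\|_1\le C\ell^2N^{1/4}$. By Lemma~\ref{lem:split}a) and Burkholder's inequality, $\|Z_J-A_m\|_4\le C\ell^2\sqrt N$. Interpolation yields $\|Z_J-A_m\|_2\le C\ell^2N^{5/12}$. The standard deviation of $A_m$ is therefore $\sigma_J(1+O(\ell^2N^{5/12-0.49}))$.

The Berry-Esseen theorem bounds the distance of $A_m$ to the Gaussian law by a constant times the sum of the third absolute central moments of its increments, divided by $\mathrm{Var}(A_m)^{3/2}$. This is at most $C\ell^6N^{1/4+9/8-1.47}=C\ell^6N^{-0.095}$. Finally, $\PP(|Z_J-A_m|>N^{0.37})\le C\ell^2N^{-0.12}$ and $N^{0.37}/\sigma_J\le N^{-0.12}$. All these errors are $o(N^{-0.07})$.
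\end{proof}

The proof of the next lemma adapts the exchange argument of Karlin and McGregor \cite{KM}.

\begin{lemma}\label{lem:two}
Under the assumptions of Lemma~\ref{lem:gauss}, with $t=N^{0.2}$ and for integers $0\le r\le N^{3/2}$,
\[
\Big|\PP\big(\hP_J(r)-\hP_J(0)>t\big)-\erf\Big(\frac r{2\sigma_J}\Big)\Big|\le CN^{-0.07}.
\]
\end{lemma}

\begin{proof}
Let $J=[i,j]$, and let $z_k$ and $z'_k$ be the truncated lines started from $0$ and $r$. Under $\PP$ they use the same $\omega$. Under $\widetilde\PP$ they use two independent copies of $\omega$. Put $\Delta_k=z_k'-z_k$, and let $\tau$ be the first $k\in J$ with $\Delta_k\le5\ell^2$, or $\tau=\infty$ if there is none.

Consider two deterministic paths, with steps at most $\ell$, which stay more than $5\ell^2$ apart. The events that the lines follow these paths depend on disjoint sets of sites. Hence the two lines have the same joint law on $\{\tau=\infty\}$ under $\PP$ and under $\widetilde\PP$. Moreover, Lemma~\ref{lem:gauss} gives
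\begin{equation}\label{eq:indep}
\widetilde\PP(|\Delta_j|\le t)\le CN^{-0.07},\qquad\widetilde\PE[\sgn\Delta_j]=\erf\big(r/(2\sigma_J)\big)+O(N^{-0.07}).
\end{equation}

On $\{\tau=k\}$, both lines are within $8\ell^2$ of $z_k$ at column $k^+=\min(k+3\ell,j)$. Restart each of them from $z_k$ at column $k^+$, with its own maps, and let $\Delta^*$ be the difference of the new endpoints. We apply Lemma~\ref{lem:restart} with $G=\{\tau=k\}$ and sum over $k$. Under both measures, this gives
\[
\text{probability of }\{\tau<\infty,\ |\Delta_j-\Delta^*|>t\}\ \le\ C\ell^2/t .
\]

Under $\PP$ we have $\Delta^*=0$. Therefore, by \eqref{eq:indep},
\[
\PP(\Delta_j>t)=\widetilde\PP(\tau=\infty,\Delta_j>t)+O(\ell^2/t)=\widetilde\PP(\tau=\infty)+O(N^{-0.07}).
\]
Under $\widetilde\PP$, the variable $\Delta^*$ is symmetric given $\{\tau=k\}$. It has the sign of $\Delta_j$ unless $|\Delta_j|\le t$ or $|\Delta_j-\Delta^*|>t$. Thus $\widetilde\PE[\sgn\Delta_j;\tau<\infty]=O(N^{-0.07})$. Since $\Delta_j>0$ on $\{\tau=\infty\}$, the result follows from \eqref{eq:indep}.
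\end{proof}

\subsection{Coalescence in the adiabatic case}

So far nothing prevents the lines from staying rigidly parallel. We first exclude this when $\eps=0$.

\begin{lemma}\label{lem:base}
If $\eps=0$ and $|J|=N$, then $p_J\le N^{-1/2+o(1)}$. The $o(1)$ depends only on $N,\gamma,\kappa,\Lambda$.
\end{lemma}

\begin{proof}
Number the columns of $J$ from $0$ to $N$, and let $\mathcal G_k$ be generated by columns $0,\dots,k$. By Lemma~\ref{lem:local}c), the lines $z_k=\Phi_{0,k}(0)$ and $z_k'=\Phi_{0,k}(1)$ are adapted. Write
\[
f_k(h)=\PE[\Phi_{k,N}(h)\mid\text{column }k]=h+m_k+\chi_k(h),\qquad m_k=\PE\Phi_{k,N}(0).
\]
The function $f_k$ is nondecreasing, and $\chi_k$ is stationary and centered. Then
\[
M_k=\PE[z'_N-z_N\mid\mathcal G_k]=z_k'-z_k+\chi_k(z_k')-\chi_k(z_k)
\]
is a nonnegative martingale with mean $1$.

\emph{Step 1: the norms $a_k=\|\chi_k(0)\|_4$ are bounded.} The variable $\nabla(h)=f_{k+1}(h+1)-f_{k+1}(h)$ is nonnegative and independent of column $k$. It has mean $1$ and $L^2$ norm at most $1+2a_{k+1}$. Since $f_k(0)=\PE[f_{k+1}(\Phi_k(0))\mid\text{column }k]$,
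\[
|f_k(0)-m_{k+1}|\le\sum_{h\in\Z}\PE\big[\nabla(h)\un_{|\Phi_k(0)|\ge|h|}\mid\text{column }k\big].
\]
Let $w_h=\PP(|\Phi_k(0)|\ge|h|\mid\text{column }k)$. The term of index $h$ is at most $1$, and also at most $(1+2a_{k+1})w_h^{1/2}$. It is thus at most $(1+2a_{k+1})^{1/2}w_h^{1/4}$. Now $\|w_h^{1/4}\|_4\le Ce^{-c|h|}$, so $a_k\le C(1+2a_{k+1})^{1/2}$. As $a_N=0$, we obtain $\sup_ka_k\le C$.

\emph{Step 2: three deterministic facts.} Let $u=\lceil(\log N)^{3/4}\rceil$, which exceeds $L$ for large $N$.
\begin{itemize}
\item[(F1)] If $(k,a)$ points right, $a<h$ and $R(k,a)\le u$, then $\Phi_k(h)\ge a-u$.
\item[(F2)] If $(k+1,b)$ points left, $b\ge h+u$ and $R(k+1,b)\le u$, then $\Phi_k(h)\le b$.
\item[(F3)] The site $(k+1,\Phi_k(h))$ points left.
\end{itemize}
For (F1), either column $k+1$ is already higher than $a-L$ when $(k,a)$ is used, or the chain moves right. In the second case it cannot come back from a height below $a-u$, by (R2). For (F2), suppose that $(k+1,b)$ is used before $(k,h)$. The chain then moves left by (R1), and cannot move right again from a height below $h$, by (R2). Fact (F3) follows from the definition of $\Phi_k$.

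\emph{Step 3: the lines merge or the martingale moves.} Fix $1\le k\le N-3$ and condition on $\mathcal G_{k-1}$. Let $W$ be the set of heights within $2\ell$ of $z_{k-1}$ or $z'_{k-1}$. Call a column $m$ \emph{regular} if $R\le u$ and $|\chi_m|\le u$ on $W$, and if any $u$ consecutive heights in $W$ include a site pointing left and a site pointing right. By Step~1, a column $m\in\{k,k+2\}$ fails to be regular with probability at most $C\ell((1-\kappa)^u+e^{-gu}+u^{-4})=o(1)$.

Let $S=[z_k'-10u,z_k'+10u]$, which is $\mathcal G_k$-measurable. Let $E_k$ be the event that columns $k$ and $k+2$ are regular and that, in column $k+1$:
\begin{itemize}
\item all the sites in $S$ point right, and $R\le u$ on $W$;
\item any $u$ consecutive heights in $W\setminus S$ include a site pointing left and a site pointing right.
\end{itemize}
Revealing the three columns in turn, we get $\PP(E_k|\mathcal G_{k-1})\ge\eta$, where $\eta=\kappa^{20u+1}/8=N^{-o(1)}$.

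Except with negligible probability, both lines move by at most $\ell$ from column $k-1$ to column $k$. All the heights considered below then lie in $W$. Assume this, and assume $E_k$.

Let $b$ be the first height above $S$ which points left in column $k+1$. Facts (F1) and (F3) give $z'_{k+1}\ge b$, and (F2) gives $z'_{k+1}\le b$. If $z_{k+1}=b$, the lines have merged. Otherwise $z_{k+1}$ lies below $S$, by (F3). In this case $|z_{k+1}-z_k|\le2u$. The lower bound is (F1). The upper bound is (F2) if $[z_k+u,z_k+2u)$ avoids $S$, and holds otherwise because $z_{k+1}$ lies below $S$.

By (F1) and (F2), each line moves by at most $2u$ at the next step. Hence $z'_{k+2}-z_{k+2}\ge z_k'-z_k+4u+1$. The four values of $\chi$ in $M_k$ and $M_{k+2}$ are bounded by $u$, so $M_{k+2}\ge M_k+1$.

\emph{Step 4: conclusion.} Put $\nu=\sqrt N$ and $q_k=\PP(z_k\ne z'_k)$. This sequence is nonincreasing, and $q_N=p_J$. Since $\PP(M_{k-1}>\nu)\le1/\nu$, Step~3 gives, up to a negligible term,
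\begin{equation}\label{eq:act}
\eta\,(p_J-1/\nu)\le q_{k-1}-q_{k+2}+\PP(M_{k-1}\le\nu,\ M_{k+2}\ge M_k+1).
\end{equation}
The last event is contained in $B_{k-1}\cup B_k\cup B_{k+1}$, where $B_m=\{M_m\le\nu+1,\ |M_{m+1}-M_m|\ge1/2\}$.

The function $\psi(x)=e^{-x/\nu}$ is convex, and $\psi''\ge c/\nu^2$ on $(-\infty,\nu+2]$. The martingale property therefore yields
\[
\frac c{\nu^2}\sum_m\PP(B_m)\le\PE\psi(M_N)-\PE\psi(M_0)\le1-\psi(1)\le\frac1\nu .
\]
Summing \eqref{eq:act} over $k$ gives $\eta(N-3)(p_J-1/\nu)\le C\nu$, that is, $p_J\le C/(\eta\sqrt N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:clt}}\label{sec:clt}

The constants obtained so far are uniform in $\eps\le\eps_1$. We choose $N_0$ large in terms of them, and set $\eps_0=\min(\eps_1,N_0^{-10})$. The requirements on $N_0$ appear in this section and the next.

\subsubsection{The initial scales}

Let $N_0\le|J|=N\le N_0^2$. Declaring all the sites clean produces a system to which Lemma~\ref{lem:base} applies. The truncated lines from $0$ and $1$ depend on at most $N^3$ sites. They are thus the same in the two systems, except with probability $\eps_0N^3\le N^{-2}$. For $N_0$ large, this gives
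\begin{equation}\label{eq:init}
p_J\le|J|^{-0.499}\qquad\text{for }N_0\le|J|\le N_0^2 .
\end{equation}

Let $r=\lfloor8\sigma_J\rfloor+1$. By Chebyshev's inequality, each of $\Phi_J(0)$ and $\Phi_J(r)$ is at distance less than $r/2$ from its mean with probability at least $15/16$. Their means differ by $r$, so \eqref{eq:mass} gives $rp_J\ge7/8$. Hence $\sigma_J\ge|J|^{0.498}$ in the range of \eqref{eq:init}.

\subsubsection{Growth of the variance}

Put $v_J=\sigma_J/\sqrt{|J|}$. If $|J|>2N_0$, split $J$ into halves $J'$ and $J''$ whose lengths differ by at most one. By Lemma~\ref{lem:split}c),
\[
\min(v_{J'},v_{J''})-|J|^{-1/7}\le v_J\le\max(v_{J'},v_{J''})+|J|^{-1/7}.
\]
Iterate until the lengths lie in $[N_0,2N_0]$. The errors add up to at most $CN_0^{-1/7}$. At the last scale $v\ge(2N_0)^{-0.002}$, and $v$ is bounded above by Lemma~\ref{lem:split}a). For $N_0$ large we conclude that
\begin{equation}\label{eq:var}
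|J|^{0.495}\le N_0^{-0.005}\sqrt{|J|}\le\sigma_J\le C(N_0)\sqrt{|J|}\qquad\text{for all }|J|\ge N_0 .
\end{equation}
In particular, Lemma~\ref{lem:gauss} applies to $Z_{[1,d]}$ with $N=d-1$, for large $d$.

\subsubsection{Identification of $\mu$}

Let $i>1$. The inequalities $\Psi_{i,1}(0)\ge k$ and $\Phi_{1,i}(k)<0$ both say that $(1,k)$ is used before $(i,0)$. By translation invariance, $-\Psi_{i,1}(0)-1$ therefore has the law of $Z_{[1,i]}$. For $i=1$, both $\Psi_{1,1}(0)$ and $Z_{[1,1]}$ vanish.

Apply Lemma~\ref{lem:split}b) to $[i,d]$ at its left endpoint. Up to an error $C\ell^2N^{1/3}$ in $L^2$, the variable $D_i$ of \eqref{eq:D} is the sum of the independent variables $-\widehat\Psi_{i,1}(0)$ and $\hZ_{[i^+,d]}$. The same lemma, applied to $[1,d]$ at the point $i$, approximates $Z_{[1,d]}$ by a sum of independent copies of $\hZ_{[1,i]}$ and $\hZ_{[i^+,d]}$.

The laws of $D_i$ and $Z_{[1,d]}$ are thus within quadratic Wasserstein distance $C\ell^2N^{1/3}$, uniformly in $i$. The same holds for the mixture of the laws of the $D_i$. It follows that
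\begin{equation}\label{eq:s}
s=g\,\sigma_{[1,d]}\big(1+O(\ell^2N^{-1/6})\big).
\end{equation}
By Chebyshev's inequality, passing from $Z_{[1,d]}$ to the mixture adds $O((\ell^2N^{-1/6})^{2/3})$ to the Kolmogorov distance to the Gaussian law. Together with \eqref{eq:var} and Lemma~\ref{lem:gauss}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:main}

We use that $\erf(x/2)\le x/\Gamma(1/2)$ and $\erf(x/2)=x/\Gamma(1/2)+O(x^3)$ for $x\ge0$. Let $|J|=N>N_0^2$ and $t=N^{0.2}$.

\subsubsection{Upper bound on $p_J$}

Divide $J$ into $J_1$, a gap of length $3\ell$, $J_2$, a second such gap, and $J_3$, with $|J_1|=|J_3|=\lceil N^{0.99}\rceil$. By \eqref{eq:var}, Lemma~\ref{lem:two} applies to $J_2$.

Follow the truncated lines started from $0$ and $1$, and let $A$ and $A+r$ be their positions at the end of $J_1$. Up to negligible terms, $r\ge0$, $\PE r=1$ and $\PP(r>0)=p_{J_1}$. If $r=0$, the lines have merged.

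If $r>0$, they enter $J_2$ between the points $A-3\ell^2$ and $A+r+3\ell^2$, which are independent of the truncated maps of $J_2$. By Lemma~\ref{lem:two}, the lines issued from these two points leave $J_2$ more than $t$ apart with conditional probability at most
\[
\frac{r}{\Gamma(1/2)\,\sigma_{J_2}}+CN^{-0.07}.
\]
Otherwise, Lemma~\ref{lem:restart} shows that they merge by the end of $J_3$, except with conditional probability $Ctp_{J_3}$. By monotonicity the two original lines then merge too. Taking expectations gives, up to a negligible term,
\begin{equation}\label{eq:rec}
p_J\le\frac1{\Gamma(1/2)\,\sigma_{J_2}}+Cp_{J_1}\big(N^{-0.07}+N^{0.2}p_{J_3}\big),
\end{equation}
where $C$ does not depend on $N_0$.

We claim that $p_J\le|J|^{-0.49}$ whenever $|J|\ge N_0$. Up to the length $N_0^2$ this follows from \eqref{eq:init}. Beyond it, we argue by induction on the length. The induction hypothesis gives $p_{J_1},p_{J_3}\le N^{-0.485}$, so \eqref{eq:rec} becomes
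\begin{equation}\label{eq:up}
p_J\le\frac1{\Gamma(1/2)\,\sigma_{J_2}}+CN^{-0.555}.
\end{equation}
Since $\sigma_{J_2}\ge(N/2)^{0.495}$, the right-hand side is at most $N^{-0.49}$ if $N_0$ is large enough. This proves the claim, and hence \eqref{eq:up} for all $N>N_0^2$.

The value of $N_0$ is now fixed, and constants may depend on it. By \eqref{eq:var} and Lemma~\ref{lem:split}c), $\sigma_{J_2}=\sigma_J(1+O(N^{-0.01}))$. Therefore
\[
\Gamma(1/2)\,\sigma_J\,p_J\le1+CN^{-0.01}.
\]

\subsubsection{Lower bound on $p_J$ and conclusion}

Take $r=\lfloor N^{0.45}\rfloor$, so that $r/\sigma_J$ is of order $N^{-0.05}$. By \eqref{eq:mass} and Lemma~\ref{lem:two},
\[
r\,p_J\ge\erf\Big(\frac r{2\sigma_J}\Big)-CN^{-0.07}\ge\frac r{\Gamma(1/2)\,\sigma_J}\big(1-CN^{-0.02}\big).
\]
Thus $\Gamma(1/2)\,\sigma_J\,p_J=1+O(N^{-0.01})$. Apply this to $J=[1,d]$, and combine it with \eqref{eq:T} and \eqref{eq:s}. This gives the first assertion of the theorem. The second follows from Theorem~\ref{th:clt}, after increasing $d_0$ if necessary. \qed

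\end{document}
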